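# The Exact Cost of Calibration in the Estimation of Clustered Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $n$ normal means, with unit variance and squared error loss, when they take at most $k$ distinct values. Here $k\ge2$ is fixed, and the values and their multiplicities are unrestricted. Regret is measured against the best permutation equivariant rule. We find the exact asymptotic trade-off between the maximum regret and the regret at regular configurations, in which the blocks of equal means have comparable sizes and distances bounded away from zero and infinity. If the risk must be $O((\ln n)^a)$ when all the means are equal, where $0\le a\le1$, the smallest maximum regret is asymptotic to $\{(k+1)/2-a\}\ln n\,\ln\ln n$. The value at $a=1$ is the minimax regret. For $k\ge3$, an asymptotically minimax estimator must have regret at least $(\ln n)^{1-o(1)}$ at one block and $(\ln n)^{1/2-o(1)}$ at some regular two-block configuration. It can have bounded regret at regular configurations of three or more blocks.

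*Key words and phrases.* Normal means, compound decisions, empirical Bayes, constrained minimax estimation.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent and $X_i\sim N(\mu_i,1)$. Call a maximal set of indices with a common mean a *block*. The problem is to estimate $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ when there are few blocks, but their number, sizes and positions are unknown.

Crowley (1993) treated this problem with the product partition models of Hartigan (1990). She obtained a Poisson limit for the number of extra blocks when all the means are equal, and proposed using that case to calibrate the prior. Her reason was a conflict. An estimator that is reluctant to open new blocks is accurate when there is one block, but may be poor when there are several. We determine how much must be given up, to first order and over all estimators, when the number of blocks is bounded.

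Section 2 defines regret and describes earlier work. Section 3 states the trade-off, and Section 4 proves that it cannot be improved. Section 5 collects lemmas on normal mixtures. In Section 6 we construct an uncalibrated rule. In Section 7 we calibrate it and show that the trade-off is attained.

## 2 Regret for clustered parameters

Write $L=\ln n$, $\ell=\ln\ln n$ and $\phi_\theta(x)=\phi(x-\theta)$, where $\phi$ is the standard normal density. An estimator is *equivariant* if permuting the observations permutes the estimates in the same way. Posterior means in Crowley's models have this property. Let $R^*(\boldsymbol\mu)$ be the least risk at $\boldsymbol\mu$ of an equivariant estimator, and put
$$\operatorname{Reg}(\hat{\boldsymbol\mu},\boldsymbol\mu)=E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2-R^*(\boldsymbol\mu).$$
Equivalently, $R^*$ is the Bayes risk when the coordinates of $\boldsymbol\mu$ are put in uniformly random order. With one block $R^*=0$, so regret and risk coincide.

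The best rule of the form $\hat\mu_i=t(X_i)$ is
$$t_\mu(x)=x+\Lambda'(x)/\Lambda(x),\qquad \Lambda=\textstyle\sum_i\phi_{\mu_i}.$$
Its risk $R^s(\boldsymbol\mu)\ge R^*(\boldsymbol\mu)$ is the benchmark of Robbins (1951).

Let $\Theta_k$ be the set of vectors with at most $k$ blocks. For an integer $M$, let $\Theta_j^M$ be the set of vectors with exactly $j$ blocks, each of size at least $n/M$, whose distinct values have pairwise distances in $[1/M,M]$. For fixed $M$ we call these configurations *regular*. Note that $\Theta_1^M=\Theta_1$.

The closest earlier result is due to Saha and Guntuboyina (2020), who built on Jiang and Zhang (2009). On $\Theta_k$ they bounded the expected squared distance from the nonparametric maximum likelihood rule to $(t_\mu(X_i))_i$ by $k$ times a power of $L$. They also gave a lower bound of order $k$. Zhang and Volgushev (2026) study the adaptation of that rule to a finitely supported prior. For priors on a fixed interval, the empirical Bayes minimax regret has order $(L/\ell)^2$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026). Minimax estimation subject to good behaviour at a point was studied by Bickel (1983) and by Brown and Low (1996).

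## 3 The cost of calibration

**Theorem 1**

(a) *Fix $k\ge2$. Every sequence of estimators satisfies*
$$\sup_{\Theta_k}\operatorname{Reg}\ge\Big(\frac{k-1}2-o(1)\Big)L\ell .$$
*If its regret is at most $L^{a+o(1)}$ uniformly on $\Theta_j^{2j}$, for some $j<k$ and $a\in[0,1]$, then also*
$$\sup_{\Theta_k}\operatorname{Reg}\ge\Big(\frac{k-j}2+1-a-o(1)\Big)L\ell .$$
*Both statements hold along subsequences.*

(b) *Let $a_1,a_2\in[0,1]$, let $a_j=0$ for $j\ge3$, and put*
$$c_k=\max_{1\le j<k}\Big\{\frac{k-j}2+1-a_j\Big\}.$$
*There is a sequence of equivariant estimators, depending only on $a_1$ and $a_2$, such that for all fixed $j$, $M$ and $k\ge2$,*
$$\sup_{\Theta_j^M}\operatorname{Reg}=O(L^{a_j}),\qquad \sup_{\Theta_k}\operatorname{Reg}\le(c_k+o(1))L\ell .$$

By (a), none of the constants $c_k$ can be lowered. Explicitly,
$$c_2=\tfrac32-a_1,\qquad c_k=\max\{\tfrac{k+1}2-a_1,\ \tfrac k2-a_2\}\quad(k\ge3).$$
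Taking $a_1=0$, and then $(a_1,a_2)=(1,\frac12)$, gives the following.

**Corollary 2** *Fix $k\ge2$.*

(a) *The minimax regret on $\Theta_k$ is asymptotic to $\frac{k-1}2L\ell$. Among estimators with bounded risk on $\Theta_1$, the best constant is $\frac{k+1}2$.*

(b) *An asymptotically minimax sequence has maximum regret at least $L^{1-o(1)}$ on $\Theta_1$. If $k\ge3$, it has maximum regret at least $L^{1/2-o(1)}$ on $\Theta_2^4$.*

(c) *One sequence is asymptotically minimax for every fixed $k\ge2$ and has regret $O(L)$, $O(L^{1/2})$ and $O(1)$ at regular configurations with one, two, and at least three blocks, respectively.*

The constants can be understood as follows. A block of about $n^{1/4}$ means, at distance $\theta\approx\sqrt{L/2}$ from a large block, shows itself in the observations near $2\theta$. If its log likelihood ratio is $d$, overlooking it costs about $Ld$. There are about $\sqrt L$ distinguishable positions, as in Hartigan's (1985) example of a divergent likelihood ratio. So the block cannot be located unless $d>\ell/2$.

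A false alarm costs about $L$. Calibration at level $L^a$ therefore needs false alarm probability about $L^{a-1}$, which raises the total evidence required by $(1-a)\ell$. This extra price is paid once. A configuration of $j$ blocks leaves room for only $k-j$ small ones, so calibration is free when $j\ge3$.

Part (a) applies to every product partition prior. The estimator in (b) is a theoretical construction, and we do not show that a product partition posterior mean attains the bound.

## 4 The lower bound when small blocks are added

For a prior $G$, let $f_G=\int\phi_\theta\,dG(\theta)$ and let $t_G$ be the posterior mean. Draw the $\mu_i$ independently from $G$. Since $R^*$ is at most the risk of the rule $t_G$,
$$E\operatorname{Reg}\ \ge\ E\sum_i\{\hat\mu_i-t_G(X_i)\}^2=nE\int(\hat t-t_G)^2f_G. \tag{1}$$
Here $\hat t$ is $\hat\mu_i$ as a function of $X_i$, for a uniformly chosen $i$. It depends on $i$ and on $n-1$ independent observations from $f_G$. Write $P_G$ for their joint law. This reduction is standard; see Polyanskiy and Wu (2021).

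Fix $j<k$ and $0<\epsilon<1/4$. Let $G_0$ be uniform on $\{0,-1,\dots,1-j\}$, with marginal density $f_0$ and posterior mean $t_0$. In the interval
$$\big[(1-2\epsilon)\sqrt{L/2},\ (1-\epsilon)\sqrt{L/2}\,\big]$$
choose disjoint sets $A_1,\dots,A_{k-j}$, each with $J\asymp\sqrt L/\ell$ points, so that all the points are at least $\ell$ apart.

Given $v_g\in[\ell/2,3\ell]$, define $p_\theta>0$ for $\theta\in A_g$ by $jnp_\theta^2e^{\theta^2}=v_g$. We use priors $G$ proportional to $G_0+\sum p_\theta\delta_\theta$, with at most one $\theta$ from each $A_g$. They all satisfy $f_G\ge(1-o(1))f_0\ge(1-o(1))\phi/j$.

**Lemma 3** *Suppose $G$ uses no point of $A_g$. Let $P_\theta$ be the law obtained by adding $\theta\in A_g$, let $\bar P=J^{-1}\sum_\theta P_\theta$, and let $y=e^{(1+\epsilon)v_g/2}$. Uniformly in $G$, $\theta$, events $D$ and $u\ge2y/J$,*
$$P_\theta(D)\le o(1)+yP_G(D),\qquad \bar P(D)\le o(1)+4/u+uP_G(D).$$

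**Proof** The likelihood ratio is $Y_\theta=\prod_i\{1+r_\theta(X_i)\}$, where $r_\theta=p'_\theta(\phi_\theta/f_G-1)$ and $0<p'_\theta\le p_\theta$. Since $\int\phi_\theta\phi_{\theta'}/\phi=e^{\theta\theta'}$,
$$n\int r_\theta r_{\theta'}f_G\le(1+o(1))\,v_g\,e^{-(\theta-\theta')^2/2}.$$
We have $r_\theta\ge-o(1)$. In this range
$$(1+r)\ln(1+r)-r\le(1+o(1))r^2/2,\qquad(1+r)\ln^2(1+r)\le r^2 .$$
So under $P_\theta$, $\ln Y_\theta$ has mean at most $(1+o(1))v_g/2$ and variance $O(\ell)$. Hence $P_\theta(Y_\theta>y)=o(1)$, which gives the first inequality.

For $\theta'\ne\theta$, we have $E_\theta Y_{\theta'}=(1+\int r_\theta r_{\theta'}f_G)^{n-1}\le2$. Markov's inequality then gives $\bar P(J^{-1}\sum Y_{\theta'}>u)\le o(1)+4/u$. The second inequality follows. □

**Proof of Theorem 1(a)** Put $\|t\|^2=n\int t^2f_0$ and $I_\theta=[2\theta-\ell,2\theta+\ell)$. These intervals are disjoint. Let $G$ use the points $\theta_g\in A_g$, chosen independently and uniformly. Then
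$$t_G-t_0=\frac{\sum_gp_{\theta_g}\phi_{\theta_g}(\theta_g-t_0)}{f_0+\sum_gp_{\theta_g}\phi_{\theta_g}},\qquad -j\le t_0\le0.$$
On all the intervals $I_\theta$ we have $f_0=(1+o(1))\phi/j$ and
$$p_{\theta_g}\phi_{\theta_g}(x)/f_0(x)\le(jv_g/n)^{1/2}e^{x^2/4}=o(1).$$
Also $jnp_\theta^2\phi_\theta^2/\phi=v_g\phi_{2\theta}$ for $\theta\in A_g$. Therefore
$$\|(t_G-t_0)1_{I_{\theta_g}}\|^2\ge(1-o(1))\theta_g^2v_g,\qquad\|t_G-t_0\|^2=O(L\ell).$$

Let $\mathcal A$ be the set of $\theta\in\bigcup_gA_g$ with $\|(\hat t-t_0)1_{I_\theta}\|^2\ge L$. If it has more than $\ell^2$ elements, replace it by the empty set. In that case $\|\hat t-t_G\|^2\ge L\ell^2/2$. So in either case
$$\|\hat t-t_G\|^2\ge(1-o(1))(1-2\epsilon)^2\,\frac L2\sum_gv_g1\{\theta_g\notin\mathcal A\}. \tag{2}$$

For the first assertion, take $j=1$ and every $v_g=(1-\epsilon)\ell$. Condition on the points other than $\theta_g$. The first inequality of Lemma 3 gives
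$$P(\theta_g\in\mathcal A)\le o(1)+\ell^2L^{(1-\epsilon^2)/2}/J\to0.$$
Combine (1) and (2), and let $\epsilon\to0$.

For the second assertion we may assume $a<1$ and $\sup_{\Theta_k}\operatorname{Reg}\le L^2$. A sample from $G_0$ lies in $\Theta_j^{2j}$ except with exponentially small probability. By (1), the event $D=\{\mathcal A\ne\emptyset\}$ therefore has $P_{G_0}(D)\le L^{a-1+o(1)}$.

Take $v_1=(1-\epsilon)(3-2a)\ell$, and $v_g=(1-\epsilon)\ell$ for $g>1$. Apply the second inequality of Lemma 3 to $A_1$, with $u=L^{1-a-\delta}$ and $0<\delta<\min(1-a,\epsilon^2/2)$. It shows that the probability of $D$ still tends to zero after $\theta_1$ is added.

For $g>1$ we have $y/J\to0$, so the same inequality applies with any fixed $u$. Adding the remaining points one at a time gives $P(D)\to0$. Finally,
$$\tfrac12\sum_gv_g=(1-\epsilon)\Big(\frac{k-j}2+1-a\Big)\ell .$$
Use (1) and (2), and let $\epsilon\to0$. □

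## 5 Lemmas on normal mixtures

We first compare the two benchmarks. Greenshtein and Ritov (2009) and Liang and Han (2025) do this under conditions on the range or tails of the means. We need a bound without such conditions.

**Lemma 4** *If the distinct values of $\boldsymbol\mu$ are $\theta_1,\dots,\theta_k$, then*
$$R^s-R^*\le\sum_{r<r'}(\theta_r-\theta_{r'})^2\min\{8,\ ne^{-(\theta_r-\theta_{r'})^2/8}\}.$$
*This is $O(L)$ on $\Theta_k$ and at most $4M^4$ on $\Theta_j^M$.*

**Proof** Put the means in random order, and let $z_i$ be the label of the $i$th. Let $n_r$ be the block sizes and $p_r=n_r\phi_{\theta_r}/\Lambda$. Given $(X,z)$, draw independent labels $z_i'$ with probabilities $p_r(X_i)$. Then
$$R^s-R^*=\sum_iE\big\{E(\theta_{z_i}-\theta_{z_i'}\mid X)\big\}^2.$$
Where $z$ has the right counts, the joint density of $(X,z,z')$ is proportional to $\prod_i(\Lambda p_{z_i}p_{z_i'})(X_i)$.

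Let $N_{rr'}=\#\{i:z_i=r,\ z_i'=r'\}$. Condition further on this table and on the unordered pairs $\{z_i,z'_i\}$. All orderings of the pairs that are consistent with the table are then equally likely. By Jensen's inequality, with $0/0=0$,
$$R^s-R^*\le\sum_{r<r'}(\theta_r-\theta_{r'})^2E\frac{(N_{rr'}-N_{r'r})^2}{N_{rr'}+N_{r'r}}.$$
Both counts are binomial with the same mean
$$m=\int\Lambda p_rp_{r'}\le\tfrac n2e^{-(\theta_r-\theta_{r'})^2/8}.$$
The fraction is at most the sum of the counts. It is also at most $2(\sqrt{N_{rr'}}-\sqrt{N_{r'r}})^2$, and $E(\sqrt N-\sqrt m)^2\le1$ for a binomial $N$ with mean $m$. These give the two bounds. □

From now on, fix an integer $K\ge10$ and suppose $\boldsymbol\mu\in\Theta_K$. Put $\eta=1/K$ and $b=3\sqrt L$. Positive constants $C,c$ depend only on $K$, and $n$ is large in terms of $K$. All estimates are uniform in $\boldsymbol\mu$.

A *mixture* is a function $\nu=\sum w_r\phi_{\theta_r}$ with at most $K$ terms, positive weights and total weight at most $2n$. The $\theta_r$ are its *atoms*. Write $s_\nu=\nu'/\nu$, with $s_\nu=0$ if $\nu=0$, and put $\bar\nu=\max_rw_r\phi_{\theta_r}$. Then $\bar\nu\le\nu\le K\bar\nu$. For $\nu\ne0$, the function $\ln\bar\nu(x)+x^2/2$ is convex and piecewise linear, with fewer than $K$ *corners*.

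As in Jiang and Zhang (2009), Jensen's inequality gives $e^{s_\nu^2/2}\le\sum w_r/(\sqrt{2\pi}\,\nu)$. Hence
$$|s_\nu|\le u_\nu:=\sqrt{2\ln(n/\nu)},\qquad|u_\nu'|\le1. \tag{3}$$

Put $h_A^2(\nu,\lambda)=\int_A(\sqrt\nu-\sqrt\lambda)^2$ and $h=h_{\mathbb R}$. Let $A^+$ be the set of points within distance one of $A$, and let $[s]_b$ be $s$ truncated to $[-b,b]$. A *window* is an interval $[i,i+1)$ with $i\in\mathbb Z$.

The next lemma is of the type studied by Borwein and Erdélyi (1996). We need its exponential factor, so we give a proof.

**Lemma 5** *Let $p(y)=\sum_{r=1}^m\alpha_re^{\beta_ry}$ have real coefficients and exponents, and let $\tau=\min|\beta_r|$. For $\delta>0$,*
$$|p(0)|+\delta|p'(0)|\le C(m)\,e^{-\tau\delta/(2m)}\,\delta^{-1}\int_{-\delta}^\delta|p|.$$

**Proof** By scaling, take $\delta=1$. Let $g$ be a smooth density supported in $[1/(2m),1/m]$. Put $g_r(y)=g(\pm y)/\int g(z)e^{|\beta_r|z}dz$, using the sign of $\beta_r$ (either sign if $\beta_r=0$).

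The commuting operators $T_rq(x)=\int g_r(y)q(x+y)dy$ satisfy $T_re^{\beta_rx}=e^{\beta_rx}$. So $\prod_r(1-T_r)p=0$. Expanding the product gives $p(x)=\int g_*(y)p(x+y)dy$, where $g_*$ is a signed sum of convolutions of the $g_r$. It is smooth, is supported in $[-1,1]$, and satisfies $|g_*|+|g_*'|\le C(m)e^{-\tau/(2m)}$. □

**Lemma 6** *Let $\nu,\lambda$ be mixtures and $f=\sqrt\nu-\sqrt\lambda$.*

(a) *If $0<\delta\le1$ and $\lambda\le eK\lambda(x)$ on $[x-\delta,x+\delta]$, then $f(x)^2\le C\delta^{-1}\int_{x-\delta}^{x+\delta}f^2$.*

(b) *Everywhere, $f^2\le Cb\,h^2(\nu,\lambda)+1$.*

(c) *If $u_\lambda\le b'-1$ on $A$, then $\int_A([s_\nu]_{b'}-s_\lambda)^2\lambda\le Cb'^2h_{A^+}^2(\nu,\lambda)$.*

(d) *Where $\lambda\ge1/n$ we have $u_\lambda\le b-1$. Also $\int_{\lambda<1/n}(b^2+u_\lambda^2)\lambda\le1$.*

**Proof** Let $D=\nu-\lambda$ and $q=\delta^{-1}\int_{x-\delta}^{x+\delta}f^2$. Apply Lemma 5 to $e^{y^2/2}D(x+y)$ and use $|D|\le2\sqrt\lambda|f|+f^2$. Under the condition of (a), this gives
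$$|D(x)|+\delta|D'(x)|\le C\{\sqrt{\lambda(x)q}+q\}. \tag{4}$$
Since $f^2\le\min(|D|,D^2/\lambda)$, (a) follows.

By (3), the condition of (a) holds with $\delta=1/b'$ when $u_\lambda(x)\le b'-1$. For (b), assume by symmetry that $\lambda(x)\ge\nu(x)$. If $\lambda(x)\le1$ there is nothing to prove. Otherwise use (a) with $\delta=1/b$.

For (c), take $\delta=1/b'$ and a small constant $c$. If $q\ge c\lambda(x)$, the integrand is at most $4b'^2\lambda(x)\le Cb'^2q$. Otherwise (4) gives $\nu(x)\ge\lambda(x)/2$, and the identity $s_\nu-s_\lambda=(D'-s_\lambda D)/\nu$ gives the same bound. Now integrate over $A$.

The first part of (d) is immediate. For the second, $(b^2+u_\lambda^2)\lambda^{3/4}\le CLn^{-3/4}$ on the set in question, while $\int\lambda^{1/4}\le Cn^{1/4}$. □

For a set $S$ of indices, put $\lambda_S=\sum_{i\in S}\phi_{\mu_i}$. Independence and $1+x\le e^x$ give
$$E\exp\sum_{i\in S}g(X_i)\le\exp\int(e^g-1)\lambda_S. \tag{5}$$
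If $|g|\le\beta$ and $\int g^2\lambda_S\le\sigma^2$, this yields Bernstein's inequality
$$P\Big(\sum_{i\in S}g(X_i)-\int g\lambda_S\ge u\Big)\le\exp\Big(-\frac{u^2}{2\sigma^2+2\beta u/3}\Big). \tag{6}$$

We select among mixtures by the method of Birgé (2006), with the test function of Baraud and Birgé (2018). Given an interval $A$, say that $\nu_2$ *beats* $\nu_1$ if
$$\sum_{i\in S}g(X_i)\ge\tfrac12\int g(\nu_1+\nu_2),\qquad g=1_A\frac{\sqrt{\nu_2}-\sqrt{\nu_1}}{\sqrt{\nu_2}+\sqrt{\nu_1}}.$$
The *winner* of a finite set $\mathcal S$ minimizes the largest $h_A$-distance to a member that beats it. Ties are broken in a fixed order.

**Lemma 7** *Let $\hat\nu$ be the winner. If $\nu_1\in\mathcal S$ and $r\ge10h_A(\nu_1,\lambda_S)$, then*
$$P\{h_A(\hat\nu,\nu_1)\ge r\}\le\sum_{\nu\in\mathcal S:\ h_A(\nu,\nu_1)\ge r}\exp\{-h_A^2(\nu,\nu_1)/40\}.$$
*The bound also holds for the winner of a random subset of $\mathcal S$, on the event that the subset contains $\nu_1$.*

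**Proof** Let $d=h_A(\nu_1,\nu_2)\ge r$ and $d_0=h_A(\nu_1,\lambda_S)\le d/10$. Then
$$\int g(\nu_2-\nu_1)=d^2,\qquad\int g(\lambda_S-\nu_1)\le2dd_0+d_0^2,\qquad\int g^2\lambda_S\le(d+d_0)^2.$$
By (6), $\nu_2$ beats $\nu_1$ with probability at most $e^{-d^2/40}$. Of any two members, at least one beats the other. So $h_A(\hat\nu,\nu_1)$ is at most the largest distance from $\nu_1$ to a member that beats it. □

Given a mixture $\nu_0$, let $\mathcal F$ be the set of mixtures $\nu$ with $h(\nu,\nu_0)\le L$. By Lemma 6(b),
$$(\sqrt\nu-\sqrt\lambda)^2\le L^3\qquad\text{for }\nu,\lambda\in\mathcal F. \tag{7}$$

**Lemma 8** *For each window $W$ there is an estimator $\hat\nu_W\in\mathcal F$, based on $(X_i)_{i\in S}$, such that whenever $\lambda_S\in\mathcal F$,*
$$P\{h_{W^+}^2(\hat\nu_W,\lambda_S)>t\}\le\ell^Ce^{-ct}\qquad(t\ge0).$$
*In particular, $Eh_{W^+}^2(\hat\nu_W,\lambda_S)\le C\ln\ell$.*

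**Proof** Fix $\lambda\in\mathcal F$ and $r\ge1$. Consider the functions $f=\sqrt\nu-\sqrt\lambda$ on $W^+$ with $\nu\in\mathcal F$ and $\int_{W^+}f^2\le r^2$. We first find an envelope for them.

Cut $W^+$ at the corners of $\bar\lambda$ and at the points where $\ln\bar\lambda\in\{0,1,\dots,\lceil4\ell\rceil\}$. This leaves $O(\ell)$ pieces. Let $\delta(x)$ be the smaller of one and the distance from $x$ to the ends of its piece. Then $f(x)^2\le Cr^2/\delta(x)$, for the following reasons.

- If $\bar\lambda\le1$ on the piece, the integral of $|\nu-\lambda|$ over it is at most $Cr^2$. Use Lemma 5 and $f^2\le|\nu-\lambda|$.
- If $\bar\lambda\ge L^4$ on the piece, (7) gives $f^2\asymp(\nu-\lambda)^2/\bar\lambda$ there. Apply Lemma 5 to $e^{y^2/4}\{(\nu-\lambda)/\sqrt{\bar\lambda}\}(x+y)$, which is an exponential sum on the piece, and use the Cauchy–Schwarz inequality.
- On every other piece, Lemma 6(a) applies.

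With (7), we obtain an envelope $F$ with $F^2=\min(L^3,Cr^2/\delta)$. It satisfies $\int_{W^+}F^2\le Cr^2\ell^2$.

The difference of two mixtures has at most $2K-1$ sign changes. Hence the subgraphs of our functions cannot shatter $2K+1$ points, since two functions that picked out alternate points would cross $2K$ times.

A class whose subgraphs have VC dimension at most $2K$ can be covered by $C\epsilon^{-C}$ balls of $L^2$ radius $\epsilon\|F\|_2$, for $0<\epsilon<1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Thus a 1-separated subset of $\mathcal F$, in the distance $h_{W^+}$, has at most $(r\ell)^C$ members within $r$ of $\lambda$.

In particular, a maximal 1-separated subset is finite. Let $\hat\nu_W$ be its winner with $A=W^+$. Apply Lemma 7 with $\nu_1$ within distance one of $\lambda_S$, and sum over dyadic shells. □

## 6 Estimation when the blocks are arbitrary

Assign the indices independently to sets $S_1,S_2,S_3$ with probabilities $\eta,1-2\eta,\eta$. Put $\lambda=\lambda_{S_2}$. We use $S_1$ and $S_2$ to estimate $s_\lambda$, with loss
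$$\mathcal E(s)=\int(s-s_\lambda)^2\lambda .$$
The resulting rule will be applied to $S_3$.

We begin with a crude estimate. Let $\kappa=(1-2\eta)/\eta$. Consider the mixtures with integer weights totalling at most $2n/\kappa$, whose atoms lie in $n^{-1}\mathbb Z$ and within $b$ of some $X_i$, $i\in S_1$. Let $\nu_0$ be $\kappa$ times their winner, with $S=S_1$ and $A=\mathbb R$.

Except with probability $O(n^{-2})$, we have $\kappa|S_1|\le2n$ and $|X_i-\mu_i|\le b-1$ for all $i\in S_1$. The candidates then lie in a fixed set of size $n^C$. They include a rounding of $\lambda_{S_1}$ at distance at most one from it. Also
$$h^2\Big(\sum w_r\phi_{\theta_r},\sum w_r'\phi_{\theta_r}\Big)\le\sum\big(\sqrt{w_r}-\sqrt{w_r'}\big)^2. \tag{8}$$
Lemma 7 and binomial tail bounds therefore give an event $\Omega$, of probability $1-O(n^{-2})$, on which:

- $h^2(\nu_0,\lambda)\le CL$, so that $\lambda\in\mathcal F$;
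- every block of size at least $n/K$ has at least half its members in $S_2$, and at most a fraction $2\eta$ in $S_3$.

The event $\Omega$ depends only on the split and on $(X_i)_{i\in S_1}$. Until the final proof, we condition on these and assume $\Omega$. The estimators $\hat\nu_W$ are computed from $S_2$.

Let $T=\lceil\ell^{2/3}\rceil$. Let $Z_0$ consist of the corners of $\bar\nu_0$, the points where $\bar\nu_0=1$, and the points $2\vartheta-\vartheta'$ for atoms $\vartheta,\vartheta'$ of $\nu_0$, equal or not. This set has at most $C$ points. Put
$$H=\{x:\bar\nu_0(x)>1,\ \operatorname{dist}(x,Z_0)>T\},\qquad\psi=(\lambda-\nu_0)/\sqrt{\nu_0}.$$
The set $H$ meets $O(\sqrt L)$ windows. The next lemma shows that on $H$ the error of $\nu_0$ is concentrated in at most $k-1$ places.

**Lemma 9** *Let $\boldsymbol\mu\in\Theta_k$ with $k\le K$. For $x\in H$,*
$$\nu_0(x)\ge L^{10},\qquad|\lambda(x)/\nu_0(x)-1|\le1/L,\qquad\psi'(x)^2\le C\int_{x-1}^{x+1}\psi^2.$$
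*There is a set $Z$ of at most $k-1$ points such that $|\psi(x)|+|\psi'(x)|\le1/L$ whenever $x\in H$ and $\operatorname{dist}(x,Z)\ge T/2$.*

**Proof** On $[x-T,x+T]$ we have $\bar\nu_0=w\phi_\vartheta>1$ for a single atom $\vartheta$, which lies outside this interval. Moving a distance $T/2$ away from $\vartheta$ lowers $\ln\phi_\vartheta$ by at least $T^2/8$. So $\nu_0\ge e^{T^2/8}\ge L^{10}$ on $[x-T/2,x+T/2]$. By (7), on that interval
$$|\lambda/\nu_0-1|\le1/L,\qquad|\psi|\le3|\sqrt\lambda-\sqrt{\nu_0}|\le3L^{3/2}. \tag{9}$$

Let $\psi_*=(\lambda-\nu_0)/\sqrt{w\phi_\vartheta}$. The function $\ln\{\nu_0/(w\phi_\vartheta)\}$ is convex and lies in $[0,\ln K]$ on $[x-T,x+T]$, so its derivative at $x$ is bounded. Hence $|\psi_*|\asymp|\psi|$ on this interval, and $|\psi'(x)|\le C(|\psi_*(x)|+|\psi_*'(x)|)$.

Now $e^{y^2/4}\psi_*(x+y)$ is an exponential sum with at most $2K$ terms. Its exponents are $(2\theta-\vartheta-x)/2$, where $\theta$ runs over the atoms of $\lambda$ and $\nu_0$. Lemma 5 with $\delta=1$ gives the bound on $\psi'(x)^2$.

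Suppose that $|2\theta-\vartheta-x|\ge T/2$ for all these atoms, as is automatic for those of $\nu_0$. Lemma 5 with $\delta=T/(8K)$ gives
$$|\psi(x)|+|\psi'(x)|\le CL^{3/2}\exp\{-T^2/(256K^2)\}\le1/L.$$

Otherwise $z=2\theta-\vartheta$ is within $T/2$ of $x$ for some atom $\theta$ of $\lambda$. Then $z$ is a local maximum of the strictly log-concave function $\phi_\theta^2/\bar\nu_0$. So it is the unique maximizer $z_\theta$, which does not depend on $x$.

This cannot occur for the heaviest atom, whose weight is at least $n/(2K)$. Indeed $|\theta-\vartheta|>T/4$, so we would have
$$\lambda(z)/\nu_0(z)\ge c\,\phi(\theta-\vartheta)/\phi(2\theta-2\vartheta)\ge ce^{3T^2/32},$$
contrary to (9). Let $Z$ consist of the $z_\theta$ for the other atoms. □

We search for these places with a scan statistic. Divide each window into cells of length $\delta=1/\lceil\ell^{1/6}\rceil$. On a cell $Q\subset H$, set
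$$\hat\psi=\delta^{-1}\Big\{\sum_{i\in S_2:\,X_i\in Q}\nu_0(X_i)^{-1/2}-\int_Q\sqrt{\nu_0}\Big\}.$$
Its expectation is the average of $\psi$ over $Q$. Write $\|\cdot\|_U$ for the norm of $L^2(U)$. A *scan interval* is a union $U\subset H$ of at most $2KT$ consecutive windows. It is *flagged* if $\|\hat\psi\|_U>(1+\eta)\sqrt\ell$.

A window $W$ is *refitted* if it is within $4KT$ of $Z_0$ or lies in a flagged interval. On any other window, $\bar\nu_0-1$ has constant sign. On $W$, define
$$\hat s_1=\begin{cases}[s_{\hat\nu_W}]_b&\text{if $W$ is refitted},\\ s_{\nu_0}&\text{if it is not and }\bar\nu_0>1,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 10** *If $\boldsymbol\mu\in\Theta_k$ with $1\le k\le K$, then*
$$E\Big\{\mathcal E(\hat s_1)-(1+4\eta)^2\,\frac{k-1}2L\ell\Big\}_+=o(L\ell),\qquad E\{\mathcal E(\hat s_1)-L\ell^3\}_+=o(1).$$

**Proof** Let $U\subset H$ be a union of $O(T)$ windows, and put $\xi(U)=\|\hat\psi-E\hat\psi\|_U$. Let $v$ be constant on cells, supported in $U$, and of norm one. Then $g=v/\sqrt{\nu_0}$ satisfies $|g|\le L^{-4}$ and $\int g^2\lambda\le1+1/L$.

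These functions $v$ form a sphere of dimension $O(\ell^{5/6})$, which has a $1/\ell$-net of size $L^{o(1)}$. Summing variances, and applying (6) on the net, gives
$$E\xi(U)^2=O(\ell^{5/6}),\qquad P\{\xi(U)>u\}\le L^{o(1)}e^{-(1-o(1))u^2/2}\quad(0\le u\le L). \tag{10}$$

We bound the loss on the three kinds of window. By Lemma 6(c) and (d), the refitted windows contribute at most $2+CL\sum h_{W^+}^2(\hat\nu_W,\lambda)$.

On the third kind, use
$$s_\lambda(x)^2\lambda(x)\le\sum_{i\in S_2}(x-\mu_i)^2\phi_{\mu_i}(x)\le C\int_{x-1}^{x+1}\lambda .$$
These windows contribute at most $C\int_{\bar\nu_0<1}\lambda$. This is at most $CL$, because $\int_{\bar\nu_0<1}\nu_0\le C$ and $h^2(\nu_0,\lambda)\le CL$.

On the second kind,
$$(s_{\nu_0}-s_\lambda)^2\lambda=(\nu_0/\lambda)\,(\psi'-s_{\nu_0}\psi/2)^2,\qquad s_{\nu_0}^2\le2L. \tag{11}$$
Let $V=\bigcup_{z\in Z}[\lfloor z\rfloor-T,\lfloor z\rfloor+T)$. By Lemma 9, the contribution outside $V$ is $o(1)$.

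A component $U$ of $V$ has length at most $2KT$. If it meets a window of the second kind, it is therefore an unflagged scan interval. Lemma 9 gives $\|\psi'\|_U\le C(\|\psi\|_U+1)$, since points of $U$ within $T/2$ of $Z$ are more than one unit from the ends of $U$. By (11), the contribution of $U$ is at most
$$(1+o(1))\,\tfrac L2\,(\|\psi\|_U+1)^2.$$
Also $\|\psi-E\hat\psi\|_U\le\delta\|\psi'\|_U$. As $U$ is unflagged, it follows that $\|\psi\|_U+1\le(1+2\eta)\sqrt\ell+2\xi(U)$.

Altogether,
$$\mathcal E(\hat s_1)\le(1+o(1))\frac L2\sum_U\{(1+2\eta)\sqrt\ell+2\xi(U)\}^2+CL\sum_{W\text{ refitted}}h_{W^+}^2(\hat\nu_W,\lambda)+CL. \tag{12}$$
The first sum is over the at most $k-1$ components of $V$ that are scan intervals. Only $O(\sqrt L)$ windows can be refitted, and $\|\psi\|_U^2\le CL$. So the same estimates show that $\mathcal E(\hat s_1)\le L^4$ always.

Call a flagged interval *false* if it is disjoint from $V$. On such an interval $\|E\hat\psi\|_U=o(1)$. There are $O(T\sqrt L)$ scan intervals. For fixed $q$, apply (10) to unions of $q$ disjoint ones. The probability that there are $q$ disjoint false intervals is at most
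$$L^{q/2-q(1+\eta)^2/2+o(1)}\le L^{-q\eta}.$$

Take $q=10K$. Except with probability $O(L^{-10})$, only $O(T)$ windows are refitted, each has $h_{W^+}^2\le\ell^2$, and each $\xi(U)$ in (12) is at most $\ell$. Then $\mathcal E(\hat s_1)\le L\ell^3$. This proves the second assertion.

Taking $q=1$ now shows that outcomes with a false interval contribute $o(L)$ to the expected loss. On the other outcomes, the refitted windows lie in a fixed set of $O(T)$ windows. By Lemma 8, the middle term of (12) then contributes $O(LT\ln\ell)=o(L\ell)$. The first assertion follows from (10) and (12). □

## 7 Calibration at regular configurations

Let $\mathcal R^M$ be the set of nonzero mixtures with weights at least $n/(4M)$ and distances between atoms in $[1/(2M),2M]$. Let $\pi(\nu)=(w_r/n,\theta_r)_r$, with the atoms in increasing order. Write $d=|\pi(\nu_1)-\pi(\nu_2)|$, and set $d=\infty$ if the numbers of atoms differ.

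Up to translation the parameter set is compact, and the functions $\phi_{\theta_r},\phi'_{\theta_r}$ are linearly independent. Hence on $\mathcal R^M$
$$C_M^{-1}\min(1,d)\le h(\nu_1,\nu_2)/\sqrt n\le C_Md. \tag{13}$$
If $d\le1$ and $\vartheta$ is an atom of $\nu_1$, differentiation in the parameters gives
$$|s_{\nu_1}(x)-s_{\nu_2}(x)|\le C_M(1+|x-\vartheta|)\,d. \tag{14}$$
Constants written $C_M$ do not depend on $K$.

Let $\mathcal G$ be the set of $\nu\in\mathcal F\cap\mathcal R^K$ for which $\sqrt n\,\pi(\nu)$ has integer coordinates. If $\mathcal G$ is empty, put $\hat s=\hat s_1$.

Otherwise, (13) shows that $\mathcal G$ is finite and that its members have a common number $j$ of atoms. Let $\nu_*$ be its first member in a fixed order. Let $\hat\nu$ be its winner, with $S=S_2$ and $A=\mathbb R$. Move the origin to the smallest atom of $\nu_*$, and put
$$I=\{|x|\le\sqrt{2L}+\ell\},\qquad I_1=I\cap\{|x|\ge\ell/2\},\qquad\hat s_0=1_I\,s_{\hat\nu}.$$

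We choose between $\hat s_0$ and $\hat s_1$ by testing for additional small blocks. For $u\ge0$ and functions $r\ge0$, define
$$\gamma(u)=\min\{\ln(1+u),2\},\quad\Gamma(u)=\int_0^u\gamma,\quad\chi(u)=\min(u,u^2),\quad N(r)=\int_I\chi(r)\nu_*.$$
We shall use the elementary relations
$$\Gamma\asymp\chi,\qquad\gamma^2\le4\chi,\qquad v\gamma(u)\le2\chi(u)+2\chi(v),\qquad\chi(u+v)\le4\chi(u)+4\chi(v). \tag{15}$$

Let $\epsilon=\ell^{-1/2}$, and define $w_\theta$ by $N(w_\theta\phi_\theta/\nu_*)=1$. Let $\mathcal D$ consist of the functions $e^uw_\theta\phi_\theta/\nu_*$ with $\theta,u\in\epsilon\mathbb Z$, $|\theta|\le b$ and $|u|\le3\ell$. It has $L^{1/2+o(1)}$ members, each with $N\le L^6$.

A *test function of order $m$* is $g=1_{I_1}\gamma(\tilde r)$, where $\tilde r$ is a sum of $m$ members of $\mathcal D$. Put
$$Y(g)=\sum_{i\in S_2}g(X_i)-\int(e^g-1)\nu_*.$$
We *accept*, and set $\hat s=\hat s_0$, if the following three conditions hold.

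(i) $h_{W^+}(\hat\nu_W,\hat\nu)\le2\ell$ for every window $W$ meeting $[-5\ell,5\ell]$.

(ii) $X_i\in I$ for all $i\in S_2$.

(iii) $Y(g)\le(m/2+1-a_j+\eta)\ell$ for every test function of order $m$, $1\le m\le K$.

Otherwise we set $\hat s=\hat s_1$. These definitions also make sense off $\Omega$, and always $|\hat s|\le b$.

In the next three lemmas, $\boldsymbol\mu\in\Theta_k$ with $k\le K$, and $\mathcal G$ is nonempty. Let $\rho$ be the part of $\lambda$ with atoms outside $[-\ell,\ell]$. Write
$$r=\rho/\nu_*,\qquad \lambda/\nu_*=1+q+r,\qquad\Delta=\int_I\Gamma(r)\nu_*,\qquad\lambda^{\rm out}=\int_{I^c}\lambda .$$

**Lemma 11** *We have $j\le k$. The mixture $\rho$ has at most $k-j$ atoms and total weight at most $CL\sqrt n$. Moreover*
$$q\ge-CLn^{-1/2}e^{C|x|},\qquad|q|+|q'|\le C\ell Ln^{-1/2}e^{(\ell+C)|x|}.$$
*If all atoms of $\lambda$ lie in $[-3K,3K]$, then $|q|\le CLn^{-1/2}e^{C|x|}$.*

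**Proof** Since $h(\lambda,\nu_*)\le2L$, we have $\int|\lambda-\nu_*|\le CL\sqrt n$. Let
$$\omega(\theta)=\prod_\vartheta\big(1-e^{-(\theta-\vartheta)^2/(4j)}\big),$$
where the product is over the atoms of $\nu_*$. On expansion, $\omega-1$ is a combination of Gaussian curves with variances at least two. So $\omega(\theta)=\int g\phi_\theta$ for some $g$ with $|g|\le C$.

The function $\omega$ is nonnegative, vanishes at the atoms of $\nu_*$, and is at least $c$ outside $[-3K,3K]$. Integrate $g$ against $\lambda-\nu_*$. This shows that the atoms of $\lambda$ outside that interval have total weight at most $CL\sqrt n$.

Let $\lambda_0$ be the remaining part of $\lambda$, so that $\int|\lambda_0-\nu_*|\le CL\sqrt n$. By compactness and linear independence, mixtures with fewer than $j$ atoms, all in $[-3K,3K]$, are at $L^1$ distance at least $cn$ from $\nu_*$. So $\lambda_0$ has at least $j$ atoms.

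The function $p=(\lambda_0-\nu_*)/\phi$ is an exponential sum with at most $2K$ terms and bounded exponents. Lemma 5 gives $|p|\le CL\sqrt n$ on $[-2K,2K]$. In unit steps, in either direction, $p$ satisfies a linear recurrence of order at most $2K$ with bounded coefficients. Hence $|p|\le CL\sqrt n\,e^{C|x|}$, and Lemma 5 gives the same bound for $p'$.

An atom with weight $w$ and $3K<|\theta|\le\ell$ adds to $\lambda/\phi$ a positive term of at most $we^{\ell|x|}$. Its derivative is at most $\ell we^{\ell|x|}$ in absolute value. Finally, $\nu_*/\phi$ is at least $cn$ and has bounded logarithmic derivative. Dividing by it gives the result. □

In particular, $q=o(1)$ uniformly on $I$. Also $\int_{I_1}e^{2C|x|}\nu_*\le ne^{-\ell^2/10}$. By the Cauchy–Schwarz inequality and (15), every test function of order at most $K$ satisfies
$$Ln^{-1/2}\int ge^{C|x|}\nu_*\le CL^4e^{-\ell^2/20}=o(1). \tag{16}$$

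The next lemma bounds the cost of overlooking $\rho$ by $L$ times the evidence for it. The leading coefficient, which is one, determines the constant in Theorem 1.

**Lemma 12**
$$\int_I\frac{r'^2}{1+r}\,\nu_*\le(1+o(1))L\Delta+CL(1+\lambda^{\rm out}).$$

**Proof** Assume $\rho\ne0$. Define $B$ by $B(0)=0$ and $B'(u)=2-2\ln(1+u)/u$. The inequality $\ln(1+u)\ge2u/(2+u)$ gives $0\le B'\le\gamma$, so $0\le B\le\Gamma$. Also
$$B''(u)+B'(u)/u=2/(1+u).$$
Since $(\ln\rho)''\ge-1$ and $(\ln\nu_*)''\le C$, we have $r''\ge r'^2/r-Cr$. With (15), this gives
$$\frac{d^2}{dx^2}B(r)\ge\frac{2r'^2}{1+r}-C\,\Gamma(r).$$

Multiply by $\nu_*$ and integrate by parts twice over $I$. On $I$ we have $\nu_*''\le(2+o(1))L\nu_*$. So the resulting integral $\int_IB(r)\nu_*''$ is at most $(2+o(1))L\Delta$.

Since $B'\le2$, each boundary term is at most $2|\rho'|+4b\rho$, evaluated at an end of $I$. For all real $z$, Mills' ratio gives
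$$(|z|+b)\phi(z)\le Cb^2\int_z^\infty\phi+1/n.$$
Applying this to each term of $\rho$ bounds the boundary terms by $CL(1+\lambda^{\rm out})$. □

**Lemma 13** *If $\Delta\ge\{(k-j)/2+1-a_j+2\eta\}\ell$, the probability of acceptance is at most $e^{-c\Delta}$.*

**Proof** By Lemma 11, $r\le|\lambda/\nu_*-1|+CLn^{-1/2}e^{C|x|}$. Since $\chi(|u-1|)\le C(\sqrt u-1)^2$, it follows that $N(r)\le CL^2$.

Write $r=\sum_tr_t$, with one term for each atom $\theta_t$ of $\rho$. Consider a term with $N(r_t)\ge1$. There is at least one, since $\Delta\to\infty$. For such a term $\int_Ir_t\nu_*\ge1$, which forces $|\theta_t|\le b-1$.

Let $x_t$ maximize $\chi(r_t)\nu_*$ on $I$. Since $(\ln\nu_*)''\ge-1$, the function $\ln\{\chi(r_t)\nu_*\}+(x-x_t)^2/2$ is concave. It too is maximized on $I$ at $x_t$. So the ratio of $\chi(r_t)\nu_*1_I$ to $\phi_{x_t}$ is nonincreasing as we move away from $x_t$. Hence
$$\int_Ie^{2|x-x_t|}\chi(r_t)\nu_*\le CN(r_t).$$

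Choose $\tilde r_t=e^uw_\theta\phi_\theta/\nu_*$, with $\theta,u\in\epsilon\mathbb Z$, so that $|\theta-\theta_t|\le\epsilon$ and $|\ln(\tilde r_t/r_t)|\le\epsilon$ at $x_t$. Then $|\tilde r_t-r_t|\le\epsilon r_te^{1+|x-x_t|}$, and so
$$N(|\tilde r_t-r_t|/\epsilon)\le CN(r_t).$$
By (15), $1/5\le N(\tilde r_t)\le CL^2$. Multiplying a function by $e^y$, $y\ge0$, multiplies $N$ by at least $e^y$. Thus $|u|\le3\ell$ and $\tilde r_t\in\mathcal D$.

Let $\tilde r$ be the sum of these approximations, omitting the terms with $N(r_t)<1$. Then $g=1_{I_1}\gamma(\tilde r)$ is a test function of order at most $k-j$. With $v=|r-\tilde r|/\epsilon$,
$$N(v)+N(\tilde r)\le C\{N(r)+\epsilon^{-2}\}\le C\Delta .$$

The function $\Gamma$ is convex and satisfies $\Gamma(u)=(1+u)\gamma(u)-e^{\gamma(u)}+1$. So on $I_1$,
$$g(1+r)-e^g+1=\Gamma(\tilde r)+\gamma(\tilde r)(r-\tilde r)\ge\Gamma(r)-\epsilon v\{\gamma(r)+\gamma(\tilde r)\}.$$
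By (15), the integral of the last term against $\nu_*$ is $O(\epsilon\Delta)$. The part of $\Delta$ outside $I_1$ is at most
$$\int_{|x|<\ell/2}\rho^2/\nu_*\le C\ell L^2e^{-\ell^2/8}=o(1).$$
Lemma 11 and (16) give $\int gq\nu_*\ge-o(1)$. Therefore $EY(g)\ge(1-o(1))\Delta$, which exceeds the threshold in (iii) by at least $c\Delta$.

Finally, $\int g^2\lambda\le\int g^2(2+r)\nu_*\le C\Delta$ by (15). Apply (6) to $-g$. □

**Lemma 14**

(a) *If $\boldsymbol\mu\in\Theta_k$ with $2\le k\le K$, then $E\mathcal E(\hat s)\le\{(1+4\eta)^2c_k+o(1)\}L\ell$.*

(b) *If $\boldsymbol\mu\in\Theta_j^M$ with $M\le K$, then $E\mathcal E(\hat s)\le C_M+o(L^{a_j})$.*

**Proof** (a) Since $c_k\ge(k-1)/2$, Lemma 10 covers the case where $\mathcal G$ is empty. Otherwise we bound $\mathcal E(\hat s_0)$ on acceptance, over three regions.

On $[-5\ell,5\ell]$ we have $\lambda\ge\nu_*/2$. So Lemma 6(c) applies with $b'=6\ell$, and $s_{\hat\nu}$ needs no truncation. Under (i), this region contributes at most
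$$C\ell^2\sum_W\{\ell^2+h_{W^+}^2(\hat\nu_W,\lambda)\},$$
where the sum is over the windows that meet it. The expectation of this bound is $O(\ell^5)$.

On $I_2=I\cap\{|x|>5\ell\}$, Lemma 11 gives $\int_{I_2}\lambda\le ne^{-\ell^2}$ and $\int_{I_2}q'^2\nu_*=o(1)$. By (13) and (14), $\int_{I_2}(s_{\hat\nu}-s_{\nu_*})^2\lambda=o(1)$. Also
$$(s_\lambda-s_{\nu_*})^2\lambda=\frac{(q'+r')^2}{1+q+r}\,\nu_* .$$
So by Lemma 12, $I_2$ contributes at most $(1+o(1))L\Delta+CL(1+\lambda^{\rm out})$.

By Lemma 6(d), $I^c$ contributes at most $b^2\lambda^{\rm out}+1$.

Condition (ii) has probability at most $\exp(-\lambda^{\rm out})$. The terms in $\lambda^{\rm out}$ therefore contribute $O(L)$ on acceptance. If $j=k$, then $\Delta=0$. If $j<k$, then either $\Delta\le(c_k+2\eta)\ell$, or Lemma 13 gives $\Delta\,P(\text{accept})\le C$. In all cases
$$E\big[\{\mathcal E(\hat s_0)-(c_k+3\eta)L\ell\}_+\,;\ \text{accept}\big]=O(L).$$
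Together with Lemma 10, this shows that $E\{\mathcal E(\hat s)-(1+4\eta)^2c_kL\ell\}_+=o(L\ell)$.

(b) By (13), $\mathcal G$ contains a rounding of $\lambda$ at distance at most $C_M$. All its members have $j$ atoms and lie in $\mathcal R^M$. Apply Lemma 7 and sum over the lattice, using (13). This gives
$$P\{h^2(\hat\nu,\lambda)>t\}\le C_Me^{-t/C_M}.$$
The atoms of $\lambda$ lie in $[-3K,3K]$, so $\lambda^{\rm out}\le L^{-10}$. With (14), we obtain $E\mathcal E(\hat s_0)\le C_M$.

By these bounds and Lemma 8, conditions (i) and (ii) fail with probability $O(L^{-10})$. For every test function in (iii), (5), Lemma 11 and (16) give
$$Ee^{Y(g)}\le\exp\int(e^g-1)q\nu_*=1+o(1).$$
There are at most $L^{m/2+o(1)}$ test functions of order $m$. By Markov's inequality, we fail to accept with probability at most $L^{a_j-1-\eta/2}$. By the second assertion of Lemma 10, this event contributes at most $L^{a_j-\eta/2}\ell^3+o(1)=o(L^{a_j})$. □

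**Proof of Theorem 1(b)** We now remove the conditioning. Average over the split, and define
$$\hat\mu_i=X_i+E\{\hat s(X_i)\mid X,\ i\in S_3\}.$$
This estimator is equivariant. Its regret is therefore its mean squared distance from the posterior mean in the random-order model. So
$$\sqrt{\operatorname{Reg}}\le D_n+\sqrt{R^s-R^*},\qquad D_n^2=E\sum_i\{\hat\mu_i-t_\mu(X_i)\}^2. \tag{17}$$
The function $\hat s$ does not use the observations in $S_3$. By Jensen's inequality,
$$D_n^2\le\eta^{-1}E\int(\hat s-s_\Lambda)^2\lambda_{S_3}.$$
By (3) and $\Lambda\ge\phi_{\mu_i}$, we always have $\int(\hat s-s_\Lambda)^2\phi_{\mu_i}\le CL$. In particular, $\Omega^c$ contributes $o(1)$.

Let $\boldsymbol\mu\in\Theta_k$ with $2\le k\le K$. Suppose a block of size $n_r$ has $N_2$ members in $S_2$ and $N_3$ in $S_3$. The variable $N_3/\eta-(1+3\eta)N_2$ has mean at most $-cn_r$ and variance at most $Cn_r$. Since $(x-t)_+\le x^2/(4t)$ for $t>0$, its positive part has expectation at most $C$. Hence
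$$D_n^2\le(1+3\eta)\,E\Big[\int(\hat s-s_\Lambda)^2\lambda\,;\ \Omega\Big]+O(L).$$

By (8), $Eh^2(\lambda,(1-2\eta)\Lambda)\le K$. Since $|s_\Lambda|\le u_\Lambda\le u_\lambda$, Lemma 6(c) and (d) give $E\int(s_\lambda-s_\Lambda)^2\lambda=O(L)$. Lemmas 4 and 14(a), with (17), now show that for large $n$
$$\sup_{\Theta_k}\operatorname{Reg}\le(1+5/K)^3c_kL\ell\qquad(2\le k\le K). \tag{18}$$

Next let $\boldsymbol\mu\in\Theta_j^M$ with $M\le K$. On $\Omega$ we have $\lambda_{S_3}/\eta\le4\lambda$. The block counts in $S_2$ have variances totalling at most $n$, so (14) gives $E[\int(s_\lambda-s_\Lambda)^2\lambda\,;\Omega]\le C_M$. Lemmas 4 and 14(b), with (17), show that for large $n$
$$\sup_{\Theta_j^M}\operatorname{Reg}\le C_ML^{a_j}\qquad(j\le M\le K), \tag{19}$$
where $C_M$ does not depend on $K$.

Choose a strictly increasing sequence $n_K$ such that (18) and (19) hold for $n\ge n_K$. Use the estimator with parameter $K$ when $n_K\le n<n_{K+1}$. This sequence has both required properties. □
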